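\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\Tor}{\mathbb T}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\mob}{\mathfrak m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exact Realization of Slowly Varying Load Motions by Four
Constant-Speed Carriers in Level Flight with Long Cables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how many aircraft flying at exactly constant speed
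and altitude are needed to maneuver a rigid load through nearly
vertical, massless cables of variable length. Seen from above, the
center of mass is assumed to lie inside the convex hull of the
attachment points, with no two of these points coinciding. With four or
more carriers and sufficiently long cables, every sufficiently slowly
varying load motion near the given tilt and within a given height range
is realized exactly for all time. The yaw is unrestricted, and the
horizontal speed may range from zero to any fixed fraction of the
carrier speed. The carriers respect any prescribed minimum turning
radius, and the cables stay taut and never touch each other. Three
carriers cannot do this. They cannot sustain a uniform horizontal
translation at a speed strictly between zero and their own if the
attachment triangle is horizontal or the cables are close enough to
vertical. The construction also applies to fixed-length cables, with
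constant speed and nearly level flight.
\end{abstract}

\section{Introduction and Related Work}

Fixed-wing aircraft carry weight efficiently, but they cannot hover and
they turn on wide circles. They are best operated at one speed and one
altitude. Circling vehicles can nevertheless support a point mass
\cite{williams,foss}. The question behind the study of non-stop
carriers is whether such aircraft can also hold, orient, and transport
a rigid body.

For a load at rest and fixed cable lengths, Gabellieri and Franchi
showed that three is the least number of carriers that can keep moving
\cite{icuas}. Constructions for larger teams and a geometric
description followed \cite{cyclic,geometry}. The former work also
contains a symmetric constant-speed example and a numerical planner
with speed and bank limits. Franchi, Landi, and Gabellieri \cite{source}
then used winches to keep three or more non-stop carriers at constant
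altitude. Their paper is the starting point of this one. Its load is at
rest and its carrier speeds vary, and it leaves carrier constraints,
collisions, and moving loads open. Girardello et al.\ \cite{girardello}
treat moving loads by an online optimization that imposes a lower speed
bound, without a guarantee that the optimization stays feasible.

A separate line of work steers constant-speed vehicles so that their
centroid follows a slower target \cite{klein,sun}. It combines a
velocity-matching term with a spacing term. Sun et al.\ \cite{sun} give
necessary speed conditions analogous to (A1) below and discuss the
trade-off between the two terms. A suspended load leaves no room for
such a trade-off, since six wrench equations must hold at every instant
while the formation stays together.

This work treats moving loads under exact speed and altitude
constraints. The main contributions are: 1) a cable layout that reduces
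the six wrench equations to one planar centroid constraint; 2) a proof
that, under explicit inequalities, the headings compatible with this
constraint can correct every formation error that respects it; 3) an
obstruction for three carriers; and 4) the exact realization of slowly
varying load motions by four or more carriers with long cables, with
guaranteed turning radius, tension, winch rate, and separation. The
realization holds on every compact subset of an explicit operating
envelope. These results concern the generation of reference
trajectories in the massless-cable model.

The proofs use the conformal barycenter \cite{douady} and its
application to polygon spaces \cite{km95,km96}. The role of three long
sides in the connectivity of those spaces is classical
\cite{km95,lenhart}. Realizing an average velocity by fast switching is
the idea of convex integration \cite{gromov}, and the sampled rule used
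here is a form of extremal aiming \cite{krasovskii}.

\section{Modeling}

Units are chosen so that the load mass, the gravitational acceleration,
and the carrier speed equal one. A spatial vector is written as a pair,
with horizontal part in $\Cx$ and vertical part in $\R$. We put
$\ip{x}{y}=\re(\bar xy)$, summed over components in $\Cx^n$, and
$x\wedge y=\im(\bar xy)$. The unit circle is $\Tor$, and
$\one=(1,\dots,1)$.

The load has center of mass $(p,p_z)$, attitude $R\in\mathrm{SO}(3)$,
and horizontal velocity $u=\dot p$. Cable $i\in\{1,\dots,n\}$ is
massless and straight. It is attached at the body point $b_i$, and we
write $Rb_i=(\zeta_i,e_i)$. Its carrier is at $(x_i,H_i)$. The
\emph{height} and \emph{slope} of the cable are
\begin{equation}
 h_i=H_i-p_z-e_i>0,\qquad s_i=\frac{x_i-p-\zeta_i}{h_i}.
 \label{eq:slope}
\end{equation}
Its length is $\ell_i=h_i(1+|s_i|^2)^{1/2}$, and it applies the force
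$\tau_i(s_i,1)$ to the load. It is taut when $\tau_i>0$.

Let $(M,M_z)$ be the derivative of the angular momentum of the load
about its center of mass. The Newton--Euler equations are
\begin{subequations}\label{eq:load}
\begin{align}
 \textstyle\sum_i\tau_i&=1+\ddot p_z,\label{eq:la}\\
 \textstyle\sum_i\tau_i(\zeta_i-e_is_i)&=\ii M,\label{eq:lb}\\
 \textstyle\sum_i\tau_i\,\zeta_i\wedge s_i&=M_z,\label{eq:lc}\\
 \textstyle\sum_i\tau_is_i&=\ddot p.\label{eq:ld}
\end{align}
\end{subequations}

\begin{definition}[Steady realization]
A \emph{realization} of a load motion consists of $C^1$ carrier
trajectories and $C^1$ functions $\tau_i>0$ on $[0,\infty)$ that
satisfy \eqref{eq:load} with bounded slopes. It is \emph{steady} if
every $H_i$ is constant and every \emph{heading} $z_i=\dot x_i$ lies in
$\Tor$.
\end{definition}

\begin{definition}[Supported attitude]
An attitude is \emph{supported} if the points $\zeta_i$ are distinct
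and nonzero and their convex hull has $0$ in its interior. There are
then \emph{weight shares} $w_i>0$ with
\begin{equation}
 \textstyle\sum_iw_i=1,\qquad\sum_iw_i\zeta_i=0.
 \label{eq:shares}
\end{equation}
\end{definition}

Given a height scale $\bar h>0$, set
\begin{equation}
 \gamma_i=\frac{h_i}{\bar h},\qquad
 a_i=\frac{w_i/\gamma_i}{\sum_jw_j/\gamma_j}.
 \label{eq:a}
\end{equation}
The number $a_i$ measures how strongly a displacement of carrier $i$
changes the horizontal force on the load.

\begin{definition}[Operating envelope]\label{def:envelope}
A pair $\theta=(a,u)$, with $a_i>0$ and $\sum_ia_i=1$, is
\emph{admissible} if:
\begin{itemize}
\item[] (A1) $|u|<1$, and $a_i<1/2$ for all $i$;
\item[] (A2) no two indices $i\ne j$ satisfy
\[
 1-2\min(a_i,a_j)\le|u|\le2(a_i+a_j)-1;
\]
\item[] (A3) if $n=4$ and $u=0$, then $(a_1,a_2)\ne(a_3,a_4)$.
\end{itemize}
The \emph{envelope} $\mathcal E$ consists of the operating points
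$q=(R,u,\gamma,w)$ with $R$ supported, $w$ a vector of weight shares,
$\gamma_i>0$, and $(a,u)$ admissible.
\end{definition}

These are open conditions. At $u=0$, (A2) follows from (A1). If the
$a_i$ are distinct and all below $1/3$, then every $|u|<1$ is
admissible. For $n\ge4$, this can be arranged at any supported attitude
by the choice of heights.

\begin{definition}[Slow plan]
A \emph{plan} is a smooth load motion on $[0,\infty)$ together with
smooth altitude profiles $H_i(t)$ and weight shares $w(t)$. It is
\emph{$\mu$-slow} if the time derivatives of $q$ and $p_z$ of orders
one to four are bounded by $\mu$. A load motion is $\mu$-slow if this
holds for $R$, $u$, and $p_z$.
\end{definition}

Thus slowness restricts the changes of the horizontal velocity, but not
the velocity itself.

\section{Motion-Preserving Force Distributions}
\label{sec:forces}

Let $n\ge4$, and fix a compact set $\mathcal K\subset\mathcal E$.
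Weight can then be shifted among vertical cables without changing the
wrench. We skew the cables so that, to leading order, this shift
produces a yaw moment and no horizontal force.

\begin{lemma}[Skewed diverging layout]\label{lem:layout}
There are a constant $c_0>0$ and smooth functions $k(q)\in\R^n$ and
$\sigma^0(q)\in\Cx^n$, defined near $\mathcal K$, such that
\begin{equation}
\begin{aligned}
 &\textstyle\sum_ik_i=0,&&\textstyle\sum_ik_i\zeta_i=0,\\
 &\textstyle\sum_iw_i\sigma^0_i=0,&&\textstyle\sum_ik_i\sigma^0_i=0,\\
 &\textstyle\sum_iw_i\zeta_i\wedge\sigma^0_i=0,\quad
 &&\textstyle\sum_ik_i\zeta_i\wedge\sigma^0_i=c_0,
\end{aligned}
\label{eq:layout}
\end{equation}
and, for all $i\ne j$,
\begin{equation}
 \ip{\sigma^0_i-\sigma^0_j}{\zeta_i-\zeta_j}
 \ge\tfrac34|\zeta_i-\zeta_j|^2.
 \label{eq:diverge}
\end{equation}
\end{lemma}

\begin{proof}
The solutions $k$ of the first row of \eqref{eq:layout} form a space of
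dimension $n-3$ that depends only on the vertical direction in the body
frame. These spaces form an orientable vector bundle over the supported
directions. The base is an open subset of the sphere that omits
$b_1/|b_1|$, so its components have the homotopy type of graphs. The
bundle is therefore trivial, and we take a smooth nowhere vanishing
section $k$.

We claim that the real-linear map sending $\eta\in\Cx^n$ to
\[
 \textstyle\big(\sum w_i\eta_i,\ \sum k_i\eta_i,\
 \sum w_i\zeta_i\wedge\eta_i,\ \sum k_i\zeta_i\wedge\eta_i\big)
\]
is onto $\Cx^2\times\R^2$. A linear relation among its components has
the form
\[
 (\alpha w_i+\beta k_i)\zeta_i=\lambda'w_i+\lambda k_i
 \quad\text{for all }i,
\]
with $\alpha,\beta\in\R$ and $\lambda,\lambda'\in\Cx$. Summing over $i$
gives $\lambda'=0$. If $\alpha\ne0$ and $\lambda\ne0$, then no
coefficient $\alpha w_i+\beta k_i$ vanishes. All $\zeta_i$ then lie on
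the line $\R\lambda$, which is impossible. If $\lambda=0$, then
$\alpha w+\beta k=0$ because $\zeta_i\ne0$, so $\alpha=\beta=0$. If
$\alpha=0$, then $\beta\zeta_i=\lambda$ on the support of $k$. This
support has at least two indices, so $\beta=\lambda=0$. The claim
follows.

Let $\eta(q)$ be the least-norm preimage of $(0,0,0,1)$. Then
$\sigma^0=\zeta+c_0\eta$ satisfies \eqref{eq:layout}, and it satisfies
\eqref{eq:diverge} near $\mathcal K$ for small $c_0$.
\end{proof}

For a small $\varepsilon>0$, describe the slopes by a \emph{formation
error} $y\in\Cx^n$:
\begin{equation}
 s_i=\varepsilon\sigma_i,\qquad\sigma_i=\sigma_i^0+y_i/\gamma_i.
 \label{eq:y}
\end{equation}
Collect the inertial terms of \eqref{eq:load} in
\[
 d=(d_1,d_2,d_3,d_4)
 =(\ddot p_z,\ \ii M,\ M_z/\varepsilon,\ \ddot p/\varepsilon).
\]

\begin{prop}[Reduction to a centroid constraint]\label{prop:reduction}
There are smooth functions $\tau$ and $\Psi$ of $(q,y,\varepsilon,d)$,
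defined for $q$ near $\mathcal K$ and $(y,\varepsilon,d)$ near zero,
such that
\[
 \tau(q,0,0,0)=w,\qquad\Psi(q,y,0,0)=O(|y|^2),
\]
and such that, for $\varepsilon>0$, all equations \eqref{eq:load} hold
whenever
\begin{equation}
 \Phi:=\textstyle\sum_ia_iy_i+\Psi(q,y,\varepsilon,d)=0.
 \label{eq:Phi}
\end{equation}
\end{prop}

\begin{proof}
Put $\tau_i=w_i+\lambda_0k_i+\lambda_1+\ip{\lambda_2}{\zeta_i}$, with
$\lambda_0,\lambda_1\in\R$ and $\lambda_2\in\Cx$. After \eqref{eq:lc}
is divided by $\varepsilon$, \eqref{eq:la}--\eqref{eq:lc} are four real
linear equations for these unknowns, with coefficients smooth in
$(q,y,\varepsilon,d)$.

At $\varepsilon=0$, equations \eqref{eq:la} and \eqref{eq:lb} involve
only $(\lambda_1,\lambda_2)$. Their matrix is the Gram matrix of the
independent vectors $\one$, $\re\zeta$, $\im\zeta$. At $y=0$, the
coefficient of $\lambda_0$ in the remaining equation is $c_0$. The
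system is thus invertible near $(y,\varepsilon,d)=0$, where its
solution vanishes. This defines $\tau$.

Equation \eqref{eq:ld} is $\Phi=0$, where
\[
 \Phi=\frac{\sum_i\tau_i\sigma_i-d_4}{\sum_jw_j/\gamma_j}.
\]
For $\varepsilon=0$ and $d=0$ we have $\lambda_1=\lambda_2=0$ and
$\lambda_0=O(|y|)$. Then \eqref{eq:layout} gives
\[
 \textstyle\sum_i\tau_i\sigma_i
 =\sum_iw_iy_i/\gamma_i+\lambda_0\sum_ik_iy_i/\gamma_i,
\]
and the last term is $O(|y|^2)$.
\end{proof}

\section{Constant-Speed Shaping of Carrier Trajectories}
\label{sec:headings}

Throughout this section $n\ge4$. To leading order, the formation error
moves in the direction $z-u\one$, and \eqref{eq:Phi} requires
\begin{equation}
 F_\theta(z):=\textstyle\sum_ia_iz_i-u=0,\qquad z\in\Tor^n.
 \label{eq:linkage}
\end{equation}
This is the closure equation of a planar linkage with sides
$a_1,\dots,a_n,|u|$. Let $X\subset\Tor^n$ be the set of headings that
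do not all lie on one line through $0$. On $X$, the map $F_\theta$ is a
submersion. We need a connected set of solutions in $X$ that is rich
enough to reduce every formation error.

\subsection{Compatible Headings}

\begin{definition}[Heading set]
Let $\theta=(a,u)$ be admissible. A pair of indices is \emph{long} if
$a_i+a_j\ge(1+|u|)/2$. A triple is long if its three pairs are long.
The set $Z_\theta$ consists of the solutions $z\in X$ of
\eqref{eq:linkage} such that $z_i,z_j,z_l$ are distinct and in
counterclockwise order for every long triple $i<j<l$. We write
$\mathcal Z=\{(\theta,z):z\in Z_\theta\}$.
\end{definition}

A small change of $\theta$ creates no new long pair. Hence $\mathcal Z$
is open in the set of solutions $(\theta,z)$ of \eqref{eq:linkage}, and
each $Z_\theta$ is a manifold of dimension $n-2$.

For $|\alpha|<1$, the map
$\mob_\alpha(c)=(c+\alpha)/(1+\bar\alpha c)$ preserves $\Tor$ and its
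cyclic order. A finite configuration of positively weighted points of
$\Tor$ is \emph{stable} if no location carries half or more of the
total weight. We use the following known result
\cite{douady,km95,km96}; see also \cite{cantarella}.

\begin{lemma}[Conformal barycenter]\label{lem:bary}
For a stable configuration $(c_j)$ with weights $a_j$, there is exactly
one $\alpha$ in the open unit disc with
$\sum_ja_j\mob_\alpha(c_j)=0$. It depends continuously on the
configuration.
\end{lemma}

\begin{prop}[Connected heading set]\label{prop:connected}
For admissible $\theta$, the set $Z_\theta$ is nonempty and connected.
\end{prop}

\begin{proof}
If $u\ne0$, add an index $0$ with $a_0=|u|$ and $z_0=-u/|u|$, and
extend the definition of long pairs to it. Condition (A2) says exactly
that no long triple contains $0$. Equation \eqref{eq:linkage} now
states that the weighted sum of all points vanishes. Such a
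configuration is stable if and only if it is not collinear, that is, if
and only if $z\in X$.

Let $S$ be the set of all stable configurations whose long triples are
ordered as prescribed. Apply Lemma~\ref{lem:bary} and, if $u\ne0$,
rotate point $0$ to $-u/|u|$. This maps $S$ continuously onto
$Z_\theta$, so it suffices to treat $S$.

Let $S'\supset S$ be the open set in which long pairs are distinct and
long triples are ordered. By (A1), no single index has half the total
weight. Thus $S$ is obtained from $S'$ by deleting finitely many
subtori on which at least three points coincide. They have codimension
at least two, so it suffices to treat $S'$.

Place the points in order of nonincreasing weight. The earlier indices
that form a long pair with the new index are pairwise long. Their
points are therefore distinct and cyclically ordered by index. The
allowed positions of the new point form a nonempty open arc or the
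whole circle. Forgetting the new point is thus an open surjection with
connected fibers. By induction, $S'$ is nonempty and connected.
\end{proof}

\begin{prop}[Restoring headings]\label{prop:restoring}
Let $\theta$ be admissible, and let $y\ne0$ satisfy $\sum_ia_iy_i=0$.
Then some $z\in Z_\theta$ satisfies $\ip{y}{z-u\one}<0$.
\end{prop}

\begin{proof}
Rotate the plane so that $0\le u<1$. The numbers $\bar y_j/a_j$ are not
all equal. Subtracting their weighted mean gives a vector $g\ne0$ with
$\sum_ja_jg_j=0$. On $Z_\theta$,
\[
 \ip{y}{z-u\one}=\re L(z),\qquad L(z)=\textstyle\sum_ja_jg_jz_j.
\]
Suppose that $\re L\ge0$ on $Z_\theta$.

\emph{Case 1: $u=0$.} The set $Z_\theta$ is invariant under rotations,
so $L$ vanishes on it. By Lemma~\ref{lem:bary}, it contains a point $z$
whose entries are distinct and in counterclockwise order.
Differentiation along $Z_\theta$ shows that $\sum a_jg_jz_j\beta_j=0$
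for all real $\beta_j$ with $\sum a_jz_j\beta_j=0$. Hence
\[
 g_j=\lambda+\lambda'\bar z_j^{\,2}\quad\text{for all }j,
\]
for some $\lambda,\lambda'\in\Cx$, and $\lambda'\ne0$ since $g$ is not
constant. Such a representation also holds at all nearby points of
$Z_\theta$.

If $g$ takes at least three values, they determine the circle through
them and its center $\lambda$. The ratios $z_j^2/z_1^2$ are then
locally constant on $Z_\theta$, contradicting $\dim Z_\theta\ge2$.
Otherwise $z_j^2$ takes only two values. Then $n=4$, $z_3=-z_1$, and
$z_4=-z_2$, so \eqref{eq:linkage} contradicts (A3).

\emph{Case 2: $u>0$, and there is no long triple.} Now $Z_\theta$ is
the set of all non-real solutions of \eqref{eq:linkage}. Averaging the
inequality at $z$ and $\bar z$ gives
\begin{equation}
 \textstyle\sum_ja_j\re g_j\,(\re z_j-u)\ge0\quad\text{on }Z_\theta.
 \label{eq:realpart}
\end{equation}
Order the indices so that $\re g_j$ is nonincreasing. Let $l$ be the
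first index with $a_1+\dots+a_l\ge1/2$, and put $A=\sum_{j<l}a_j$ and
$B=\sum_{j>l}a_j$. Then
\[
 0<A<\tfrac12,\quad0<B\le\tfrac12,\quad|A-B|\le a_l<A+B.
\]
Give a common heading $z_A$ to the indices below $l$ and a common
heading $z_B$ to those above. There is a non-real solution with
\begin{equation}
 \re z_A<u<\re z_B.
 \label{eq:split}
\end{equation}

To see this when $u>1-2A$, take $z_l=z_B$ and close the nondegenerate
triangle with sides $A$, $1-A$, $u$. Then $|\im z_A|>|\im z_B|$, so
$|\re z_A|<|\re z_B|$. Together with $A\re z_A+(1-A)\re z_B=u>0$, this
gives \eqref{eq:split}. When $u=1-2A$, take $z_A\ne-1$ close to $-1$.
Then $|u-Az_A|$ is slightly less than $a_l+B$, and the linkage closes
with $z_l,z_B$ close to $1$. When $u<1-2A$, take $z_B=e^{\ii\beta}$ and
$z_A=-e^{-\ii\beta}$. The modulus of
\[
 Az_A+Bz_B-u=(B-A)\cos\beta-u+\ii(A+B)\sin\beta
\]
is less than $a_l$ at $\beta=0$ and at least $A+B$ at
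$\beta=\arccos u$. It equals $a_l$ at an intermediate angle, where
$z_l$ closes the linkage and \eqref{eq:split} holds.

The sum in \eqref{eq:realpart} is unchanged if $g_j$ is replaced by
$g_j-g_l$. By \eqref{eq:split}, it is negative unless $\re g$ is
constant. Thus $\re g=0$. Using $z$ and $\bar z$ again, we obtain
$\sum_ja_j\im g_j\im z_j=0$ on $Z_\theta$.

Form the groups anew, this time ordering $\im g_j$, and take
$z_B=e^{\ii\beta}$ and $z_A=e^{-\ii\beta}$. The modulus of
$Az_A+Bz_B-u$ is less than $a_l$ when $\cos\beta=\min\{1,u/(A+B)\}$,
and greater than $a_l$ at $\beta=\pi$. So there is a solution with
$\im z_A<0<\im z_B$. As before, this forces $\im g$ to be constant.
Hence $g=0$, a contradiction.

\emph{Case 3: $u>0$, and there is a long triple.} Every index lies
outside some long pair, and $n\ge4$. Therefore $u<1-2\max_ja_j$. By
Lemma~\ref{lem:bary}, choose distinct points $c_1,\dots,c_n$ in
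counterclockwise order with $\sum a_jc_j=0$. Put
\[
 G(\alpha)=\textstyle\sum_ja_j\mob_\alpha(c_j),\qquad
 \Omega=\{\alpha:|G(\alpha)|\le u\}.
\]
As $\alpha$ tends to $\alpha_*\in\Tor$, all but at most one of the
points $\mob_\alpha(c_j)$ tend to $\alpha_*$. Thus
$\liminf|G|\ge1-2\max_ja_j$, and $\Omega$ is compact.

Applying $\mob_\beta$ to the points $z_j=\mob_\alpha(c_j)$ changes
their weighted sum by
\[
 \beta-\bar\beta\,\textstyle\sum_ja_jz_j^2+O(|\beta|^2).
\]
Since $|\sum a_jz_j^2|<1$, the linear part is an orientation-preserving
isomorphism. Moreover, $\mob_\beta\circ\mob_\alpha$ is a rotation
composed with $\mob_{\alpha'}$, where $\alpha'$ is smooth in $\beta$.
Hence $|G|^2$ has no critical point where $G\ne0$. By
Lemma~\ref{lem:bary}, the only zero of $G$ is $\alpha=0$, and it is
nondegenerate of index one. It follows that $\Omega$ is a closed disc
with smooth boundary, on which $G/\alpha$ has winding number zero.

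For $\alpha\in\partial\Omega$, the headings
$z_j=\overline{G(\alpha)}\,\mob_\alpha(c_j)/u$ belong to $Z_\theta$.
The identity
$\mob_\alpha(c)-\alpha=(1-|\alpha|^2)c/(1+\bar\alpha c)$ gives
\[
 \overline{L(z)}=\frac{1-|\alpha|^2}{u}\,G(\alpha)\varphi(\alpha),
 \quad
 \varphi(\alpha)=\sum_j\frac{a_j\bar g_j}{c_j+\alpha}.
\]
So $\re(G\varphi)\ge0$ on $\partial\Omega$. By solving a Dirichlet
problem, choose $\psi$ continuous on $\Omega$ and holomorphic inside,
with $\im\psi=\arg(G/\alpha)$ on $\partial\Omega$. On the boundary,
$\alpha e^\psi$ is a positive multiple of $G$. The holomorphic function
$\alpha e^\psi\varphi$ therefore has nonnegative real part there, and
it vanishes at $0$. By the minimum principle it vanishes identically.
The points $-c_j$ are distinct, so $g=0$, a contradiction.
\end{proof}

\subsection{Uniform Turns}

\begin{lemma}[Heading correction]\label{lem:correction}
Let $(\theta,z)$ range over a compact set with $\theta$ admissible and
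$z\in X$. If a smooth map $F:\Tor^n\to\Cx$ is sufficiently $C^1$-close
to $F_\theta$ and $|F(z)|$ is sufficiently small, then $F$ has a zero
$\Pi(F,z)$ with
\[
 |\Pi(F,z)-z|\le C|F(z)|.
\]
This zero is smooth in $z$ and in any parameters on which $F$ depends
smoothly. Its first derivatives are bounded in terms of those of $F$.
\end{lemma}

\begin{proof}
For $\lambda\in\Cx$, put $z_j^\lambda=z_j\exp(\ii\ip{\ii z_j}{\lambda})$.
The derivative of $F_\theta(z^\lambda)$ at $\lambda=0$ is
$\lambda\mapsto\sum_ja_j\ip{\ii z_j}{\lambda}\,\ii z_j$. It is positive
definite, uniformly on the compact set. The implicit function theorem
gives a unique small $\lambda$ with $F(z^\lambda)=0$, together with the
stated bounds. Set $\Pi(F,z)=z^\lambda$.
\end{proof}

\begin{lemma}[Uniform restoring turns]\label{lem:turns}
Let $P$ be a compact set of admissible pairs. There are constants
$\kappa,C_0>0$, a compact set $X_0\subset X$, and a compact set
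$\mathcal C\subset\mathcal Z$ with a point over every $\theta\in P$,
with the following property. Let $\theta=(a,u)$ and $\theta^+$ lie in
$P$, and suppose that $(\theta,z)\in\mathcal C$ and
\[
 |\theta^+-\theta|\le\kappa,\qquad|y|=1,\qquad
 \big|\textstyle\sum_ia_iy_i\big|\le\kappa.
\]
Then there is a smooth path $\Gamma:[0,1]\to X_0$, constant near its
ends and of speed at most $C_0$, such that
\begin{gather*}
 \Gamma(0)=z,\qquad(\theta^+,\Gamma(1))\in\mathcal C,\\
 |F_\theta\circ\Gamma|\le C_0|\theta^+-\theta|,\qquad
 \ip{y}{\Gamma(1)-u\one}\le-\kappa.
\end{gather*}
\end{lemma}

\begin{proof}
Let $Y$ be the compact set of pairs $(\theta,y)$ with $\theta\in P$,
$|y|=1$, and $\sum a_iy_i=0$. The strict inequality of
Proposition~\ref{prop:restoring} persists at nearby pairs when the
heading is corrected by $\Pi$. A finite cover of $Y$ gives $\kappa>0$
and a compact set $\mathcal C_0\subset\mathcal Z$ such that every
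$(\theta,y)\in Y$ has a point $(\theta,z^+)\in\mathcal C_0$ with
$\ip{y}{z^+-u\one}\le-2\kappa$. Let $\mathcal C$ be a compact
neighborhood of $\mathcal C_0$ in $\mathcal Z$.

Fix $(\theta_*,y_*)\in Y$ and $(\theta_*,z_*)\in\mathcal C$. By
Proposition~\ref{prop:connected}, there is a smooth path $\Gamma_*$ in
$Z_{\theta_*}$, constant near its ends, from $z_*$ to such a point
$z^+$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to
$1$ near $1$. For data $(\theta,\theta^+,z,y)$ close to
$(\theta_*,\theta_*,z_*,y_*)$, put
\[
 \Gamma=\Pi\big((1-\chi)F_\theta+\chi F_{\theta^+},\
 \Gamma_*\cdot(z/z_*)^{1-\chi}\big),
\]
with componentwise products and principal powers. This path has the
required properties, with locally uniform bounds. Finitely many of
these neighborhoods cover the compact set of starred data. After
$\kappa$ is decreased, they contain all data allowed in the statement.
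\end{proof}

\section{Structural Existence Results}

\subsection{Obstruction for Three Carriers}

Let $n=3$, and fix a supported attitude. The weight shares are unique.
Write $e_i=e_0+\ip{\nu}{\zeta_i}$, so that $\nu\in\Cx$ is the gradient
of the attachment plane. A \emph{uniform translation} is a load motion
with $R$, $p_z$, and $u$ constant.

\begin{lemma}[Isolated headings]\label{lem:finite}
Let $0<|u|<1$, $a_i\ge0$, and $a_1+a_2+a_3=1$. There is an index $i$
such that $z_i$ takes only finitely many values on the solutions
$z\in\Tor^3$ of
\begin{equation}
 \textstyle\sum_ja_j(z_j-u)=0,\quad
 \sum_ja_j\,\zeta_j\wedge(z_j-u)=0.
 \label{eq:three}
\end{equation}
\end{lemma}

\begin{proof}
If only one $a_j$ is positive, there is no solution. If exactly one
vanishes, say $a_3$, then $(\zeta_1-\zeta_2)\wedge(z_1-u)=0$, which
leaves two values for $z_1$. Otherwise, eliminating $z_3$ gives
\[
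 |a_1z_1+a_2z_2-u|^2=a_3^2,\quad
 \sum_{j\le2}a_j(\zeta_j-\zeta_3)\wedge(z_j-u)=0.
\]
With $\bar z_j=1/z_j$, these are Laurent polynomial equations. The
Newton polygon of the first has vertices $\pm(1,0)$, $\pm(0,1)$,
$\pm(1,-1)$. That of the second has vertices $\pm(1,0)$, $\pm(0,1)$.
Their only common edge direction is $(1,-1)$. Newton polygons add under
multiplication, so any common factor is, up to a monomial, a polynomial
in $z_2/z_1$.

If there were infinitely many solutions, B\'ezout's theorem would
therefore make both equations hold identically on a line
$z_2=\lambda z_1$ with $|\lambda|=1$. Since $u\ne0$, the first would
force $\lambda=-1$ and $a_1=a_2$. The second would then make
$(\zeta_1-\zeta_2)\wedge z_1$ constant on $\Tor$, which is false.
\end{proof}

\begin{theorem}[Three-carrier obstruction]\label{thm:three}
Let $n=3$, and fix a supported attitude.
\begin{enumerate}
\item[(a)] For each $u$ with $0<|u|<1$ there is $c>0$, independent of
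the altitudes, such that the uniform translation with velocity $u$ has
no steady realization with $|\nu|\sup_{i,t}|s_i|\le c$. In particular,
it has none at all if $\nu=0$.
\item[(b)] If $\nu\ne0$, then for each $\Lambda\ge1$ there is $u_0<1$
such that no uniform translation with $u$ parallel to $\nu$ and
$u_0<|u|<1$ has a steady realization with $|s_i|\le\Lambda$ and
$h_i/h_j\le\Lambda$ for all $i,j$.
\end{enumerate}
\end{theorem}

\begin{proof}
The inertial terms in \eqref{eq:load} vanish, and $h_i\dot s_i=z_i-u$.
By \eqref{eq:lc}, the real $2\times2$ matrix
$\sum\tau_is_i\zeta_i^\top$ is symmetric. With \eqref{eq:ld}, this
gives $\sum\tau_ie_is_i=\sum\tau_i\ip{\nu}{s_i}\zeta_i$. The numbers
$\tau_i(1-\ip{\nu}{s_i})$ therefore satisfy \eqref{eq:shares}, so
\begin{equation}
 \tau_i=\frac{w_i}{1-\ip{\nu}{s_i}},\qquad
 \dot\tau_i=\frac{\tau_i^2}{w_ih_i}\ip{\nu}{z_i-u}.
 \label{eq:tau3}
\end{equation}

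(a) Let $\vartheta=|\nu|\sup|s_i|$ be small. By \eqref{eq:tau3}, the
derivative of $\tau_is_i$ is $(w_i/h_i)(z_i-u+O(\vartheta))$.
Differentiating \eqref{eq:lc} and \eqref{eq:ld} shows that
\eqref{eq:three} holds at all times up to $O(\vartheta)$.

Suppose that there is a sequence of realizations with $\vartheta\to0$.
Pass to a subsequence along which $a$ converges in the closed simplex.
The headings then approach the solution set of the limiting system,
uniformly in time. By Lemma~\ref{lem:finite} and continuity in time,
far enough along the sequence some $z_i(t)$ stays within $(1-|u|)/2$ of
a single point of $\Tor$. Then $s_i$ is unbounded, a contradiction.

(b) Choose axes with $u>0$ and $\nu$ real, and put $\vartheta=1-u$.
Rescale time and heights together so that $1\le h_i\le\Lambda$. By
\eqref{eq:la} and \eqref{eq:tau3}, the $\tau_i$ are bounded above and
away from zero. Since $\sum\dot\tau_i=0$, a combination of the numbers
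$\re z_i-u$ with comparable positive coefficients vanishes. Each of
these numbers is at most $\vartheta$. Hence all are $O(\vartheta)$, and
at each time one of them is nonpositive. For that index and small
$\vartheta$, we have $|\im z_i|^2\ge1-u^2\ge\vartheta$.

Write $\tau_is_i=U_i+\ii V_i$. Then
\[
 \dot U_i=O(\vartheta),\qquad
 \dot V_i=\tau_i\im z_i/h_i+O(\vartheta),
\]
so $|\dot V|\ge c_1\sqrt\vartheta$ for some $c_1>0$. Equations
\eqref{eq:lc} and \eqref{eq:ld} give $\sum\dot V_i=0$ and
$\sum\dot V_i\re\zeta_i=O(\vartheta)$. For small $\vartheta$, the
component of $\dot V$ normal to the independent vectors
$\one,\re\zeta\in\R^3$ is thus bounded away from zero. It has constant
sign by continuity, although $V$ is bounded. This is a contradiction.
\end{proof}

\subsection{Exact Realization with $n\ge4$}

\begin{theorem}[Exact constant-speed realization]\label{thm:main}
Let $n\ge4$, let $\mathcal K\subset\mathcal E$ be compact, and let
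$\rho>0$ and $0<\delta<1$. For every sufficiently large height scale
$\bar h$ there is $\mu>0$ with the following property. Every $\mu$-slow
plan whose operating point stays in $\mathcal K$ has a smooth
realization such that, for all $t\ge0$ and all $i$:
\begin{enumerate}
\item[(i)] carrier $i$ has the planned altitude, and $|\dot x_i|=1$;
\item[(ii)] $|\ddot x_i|\le1/\rho$;
\item[(iii)] $|\tau_i-w_i|\le\delta w_i$, $|s_i|\le\delta$, and
$|\dot\ell_i|\le\delta$;
\item[(iv)] the cables are pairwise disjoint, and carrier $i$ is at
distance at least $\rho$ from all other carriers and cables.
\end{enumerate}
The realization is steady if the planned altitudes are constant. Its
value at time $t$ depends only on the plan and its derivatives up to
time $t$.
\end{theorem}

\begin{proof}
Let $P$ be the image of $\mathcal K$ under $q\mapsto(a,u)$. Apply
Proposition~\ref{prop:reduction} and Lemma~\ref{lem:turns}. Implied
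constants below depend only on the load and $\mathcal K$. We choose a
small $r>0$ first, then $\bar h$, and finally $\mu$.

\emph{Scaling.} Put $\varepsilon=r^2$, $D=\varepsilon\bar h$, and
$\hat t=t/D$. Primes denote derivatives in $\hat t$. By
\eqref{eq:slope} and \eqref{eq:y},
\[
 x_i=p+\zeta_i+D(\gamma_i\sigma_i^0+y_i).
\]
Thus $\dot x_i=z_i$ is equivalent to
\begin{equation}
 y'=z-u\one+\xi,\qquad\xi_i=-\dot\zeta_i-(\gamma_i\sigma_i^0)'.
 \label{eq:ydot}
\end{equation}
Once $r$ and $\bar h$ are fixed, a small enough $\mu$ ensures that
$q'$, $q''$, $d$, $d'$, $d''$, $\xi$, $\xi'$, and $\dot h_i$ are
bounded by $r^2$.

For $|y|\le r$ we then have $\Psi=O(r^2)$ and $\partial_y\Psi=O(r)$.
Along \eqref{eq:ydot},
\begin{equation}
 \Phi'=F_{\theta(\hat t)}(z)+E(z,y,\hat t),
 \label{eq:Phidot}
\end{equation}
where
\[
 E=\textstyle\sum_ia_i\xi_i+\partial_y\Psi\,(z-u\one+\xi)
 +\partial_q\Phi\,q'+\partial_d\Phi\,d'.
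\]
Both $E$ and $\partial_zE$ are $O(r)$, while $\partial_yE$ and
$\partial_{\hat t}E$ are $O(1)$.

\emph{Heading law.} For $y=\lambda\one$, the equation $\Phi=0$ reads
$\lambda=-\Psi$. By contraction it has a solution $\lambda=O(r^2)$,
which we use as the initial condition. Let $\hat t_m=mr^2$, and let
$y_m$ and $\theta_m$ be the values at $\hat t_m$. Put
$\theta_{-1}=\theta_0$.

We construct a nominal heading $z^{\rm n}(\hat t)$ and maintain
\begin{equation}
 \Phi=0,\qquad|y_m|\le r/2,\qquad
 (\theta_{m-1},z^{\rm n}(\hat t_m))\in\mathcal C.
 \label{eq:induction}
\end{equation}
At $m=0$, this only requires a choice of $z^{\rm n}(0)$.

Given \eqref{eq:induction}, apply Lemma~\ref{lem:turns} with
$\theta=\theta_{m-1}$, $\theta^+=\theta_m$, and
$z=z^{\rm n}(\hat t_m)$. If $|y_m|\ge r/4$, use the unit vector
$y_m/|y_m|$. It is allowed for small $r$, since \eqref{eq:Phi} shows
that its weighted sum is $O(r)$. Otherwise use any allowed unit vector.
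On $[\hat t_m,\hat t_{m+1}]$, set
\begin{align}
 z^{\rm n}(\hat t)&=\Gamma\big(\min\{1,(\hat t-\hat t_m)/r^3\}\big),
 \notag\\
 z&=\Pi\big(F_{\theta(\hat t)}+E(\cdot,y,\hat t),\ z^{\rm n}(\hat t)\big).
 \label{eq:law}
\end{align}
The nominal heading is smooth across sampling times and stays in $X_0$,
and $F_{\theta(\hat t)}(z^{\rm n})=O(r^4)$. By
Lemma~\ref{lem:correction}, \eqref{eq:law} is well defined and smooth
for $|y|\le r$, and $z=z^{\rm n}+O(r)$. Substitution in \eqref{eq:ydot}
gives a differential equation for $y$. By \eqref{eq:Phidot}, it
preserves $\Phi=0$.

\emph{Confinement.} Since $y'=O(1)$, the solution stays in $|y|<r$
throughout the sampling interval. The turn occupies a fraction $r$ of
this interval, so
\[
 y_{m+1}=y_m+r^2\big(\Gamma(1)-u_{m-1}\one+O(r)\big).
\]
If $|y_m|<r/4$, then $|y_{m+1}|\le r/2$. If $|y_m|\ge r/4$, then for
small $r$
\[
 |y_{m+1}|^2\le|y_m|^2-2r^2|y_m|(\kappa-O(r))+O(r^4)\le|y_m|^2.
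\]
Thus \eqref{eq:induction} holds for all $m$, and $|y|\le r$ for all
time. Proposition~\ref{prop:reduction} now gives \eqref{eq:load}
exactly. Claim (i) holds by construction, and no future value of the
plan has been used.

\emph{Turning radius, tensions, and winches.} We have
$(z^{\rm n})'=O(r^{-3})$, hence $z'=O(r^{-3})$. Since
$\ddot x_i=z_i'/D$, claim (ii) holds for large $\bar h$. Moreover,
$\tau-w=O(r)$, $s_i=O(r^2)$, and $h_i\dot s_i=\gamma_i\sigma_i'=O(1)$.
It follows that
\[
 |\dot\ell_i|\le2|\dot h_i|+|s_i|\,|h_i\dot s_i|=O(r^2),
\]
which proves (iii) for small $r$.

\emph{Separation.} At height $v$ above the center of mass, the line of
cable $i$ has horizontal offset
$Q_i(v)=\zeta_i+\varepsilon(v-e_i)\sigma_i$. By \eqref{eq:diverge}, for
small $r$ and all $v\ge\min_le_l$,
\[
 \ip{Q_i-Q_j}{\zeta_i-\zeta_j}
 \ge\tfrac12\big(1+\varepsilon\max\{v,0\}\big)|\zeta_i-\zeta_j|^2.
\]
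Since $|s_j|\le1$, the point of cable $i$ at height $v$ is at distance
at least $|Q_i-Q_j|/\sqrt2>0$ from the whole line of cable $j$. At the
carrier, $\varepsilon v=D\gamma_i+O(r^2)$, so this distance exceeds
$\rho$ for large $\bar h$.
\end{proof}

In steady flight, (ii) and (iii) show that the force required of each
aircraft differs by $O(\delta+1/\rho)$ from the force required in
straight flight with its share $w_i$ on board.

\begin{corollary}[Minimum number for steady flight]\label{cor:minimum}
Let $R_0$ be a supported attitude. If $n\ge4$, then $R_0$ has a
neighborhood $\mathcal N$, invariant under rotations about the
vertical, with the following property. For all $0<u_{\max}<1$,
$0<\delta<1$, and $\rho,\Delta>0$, there are constant altitudes and
$\mu>0$ such that every smooth $\mu$-slow load motion with
\[
 R\in\mathcal N,\qquad|\dot p|\le u_{\max},\qquad|p_z|\le\Delta
\]
has a steady realization satisfying (i)--(iv) for suitable weight
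shares. If $n=3$, this fails even for motions with $R\equiv R_0$.
\end{corollary}

\begin{proof}
Let $n\ge4$, and let $w^*$ be weight shares at $R_0$. Choose distinct
numbers $a_i^*\in(0,1/3)$ with sum one, and put
$\gamma_i^*=w_i^*/a_i^*$. Let $w(R)$ be the orthogonal projection of
$w^*$ onto the solutions of \eqref{eq:shares}. It is smooth near $R_0$
and invariant under rotations about the vertical. For a small compact
invariant neighborhood $\mathcal N$ and a small $c>0$, the points
$(R,u,\gamma,w(R))$ with $R\in\mathcal N$, $|u|\le u_{\max}$, and
$|\gamma-\gamma^*|\le c$ form a compact subset of $\mathcal E$, for
every $u_{\max}<1$.

Take $H_i=\bar h\gamma_i^*$. Then
$\gamma_i=\gamma_i^*-(p_z+e_i)/\bar h$, so for large $\bar h$ the
operating point stays in this set. A $\mu$-slow load motion gives an
$O(\mu)$-slow plan, and Theorem~\ref{thm:main} applies.

A uniform translation is $\mu$-slow for every $\mu$. For $n=3$ and
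$u=u_{\max}=1/2$, Theorem~\ref{thm:three}(a) excludes it at all
altitudes once $\delta$ is small.
\end{proof}

One or two cables exert no moment about a line through their attachment
points, so four is the least possible number. The speed range cannot be
extended beyond $|u|=1$, since the load would outrun its carriers.

\begin{corollary}[Fixed-length cables]\label{cor:fixed}
Suppose that the plan prescribes constant lengths
$\ell_i=\bar h\gamma_i$ instead of altitudes. Then
Theorem~\ref{thm:main} holds with (i) and (ii) replaced as follows:
each carrier has spatial speed exactly one, vertical speed at most
$\delta$, and acceleration at most $1/\rho$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:reduction} involves only slopes and is unchanged.
The carrier is now displaced from its attachment point by
$\ell_i(s_i,1)/(1+|s_i|^2)^{1/2}$, and
$\ell_i\dot s_i=y_i'+\gamma_i(\sigma_i^0)'$. Its velocity is therefore
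$(u+y_i',0)$ plus a term affine in $y_i'$. For small $\mu$, the
coefficients of this term and their first derivatives in $(y,\hat t)$
are $O(r^2)$.

For each $z_i\in\Tor$, a unique $\lambda_i=1+O(r^2)$ makes
$y_i'=\lambda_iz_i-u$ produce unit speed. This is \eqref{eq:ydot} with
$\xi_i=(\lambda_i-1)z_i$. The new $\xi$ and its first derivatives in
$(z,y,\hat t)$ are $O(r^2)$. The bounds on $E$ are thus unchanged, and
the heading law and the confinement argument apply as before. The
vertical speed is $O(r^2)$, and the acceleration is $O(r^{-3}/D)$. The
separation estimate holds because $h_i\ge\ell_i/\sqrt2$.
\end{proof}

\subsection{Necessity of a Condition on the Heights}

For four nearly vertical cables and a load at rest, the threshold $1/2$
in (A1) cannot be raised.

\begin{prop}[Dominant-carrier obstruction]\label{prop:dominant}
Let $n=4$, and fix a supported attitude and the ratios of the heights.
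Suppose that every $w\ge0$ satisfying \eqref{eq:shares} gives
$\max_ia_i>1/2$. Then there is $c>0$ such that the load at rest has no
steady realization with
\[
 \vartheta:=\max_i|e_i-e_1|\,\sup_{i,t}|s_i|\le c.
\]
In particular, it has none at all if the attachment points lie in a
horizontal plane.
\end{prop}

\begin{proof}
Rescale time and heights so that $h_1=1$, and let $S=\sup|s_i|$.
Equations \eqref{eq:load} give
\begin{equation}
 \textstyle\sum\tau_i=1,\qquad
 \sum\tau_i\zeta_i=\sum\tau_i(e_i-e_1)s_i=O(\vartheta).
 \label{eq:near}
\end{equation}
By compactness, for small $\vartheta$ one of the numbers $\tau_i/h_i$
exceeds the sum of the others by a fixed $c_1>0$. Hence
$|\sum\dot\tau_is_i|=|\sum\tau_iz_i/h_i|\ge c_1$, and so
$2S|\dot\tau|\ge c_1$.

Differentiating \eqref{eq:near} and using this bound gives
$\sum\dot\tau_i=0$ and $\sum\dot\tau_i\zeta_i=O(\vartheta|\dot\tau|)$.
These two linear maps have a common kernel of dimension one. For small
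$\vartheta$, the component of $\dot\tau$ along it has modulus at least
$c_1/(4S)$, and thus constant sign. This contradicts $0<\tau_i<1$.
\end{proof}

\section{Analytical Illustration}

Consider a horizontal square with $\zeta=(1,\ii,-1,-\ii)$ and
$w_j=1/4$. Lemma~\ref{lem:layout} holds at this attitude with
\[
 k=(1,-1,1,-1),\qquad\sigma_j^0=(1+\ii k_j/4)\,\zeta_j,\qquad c_0=1.
\]
All cables lean outward, and the two diagonal pairs twist in opposite
senses. Shifting tension from one diagonal to the other gives a pure
yaw moment, as differential thrust does on a quadrotor. With three
cables this shift is unavailable, and the headings must also satisfy
the second equation of \eqref{eq:three}.

Heights in the ratio $10:10:11:11$ give $a=(11,11,10,10)/42$.
Conditions (A1)--(A3) then hold for every $|u|<1$. With long enough
cables, the team can therefore hold the square at rest, raise it, turn
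it through any yaw angle, accelerate it to $99\%$ of the carrier speed,
and stop it again. If these changes are slow enough, no aircraft alters
its speed or altitude.

\section{Conclusions and Limitations}

Three carriers suffice to keep moving above a load at rest
\cite{source}. Maneuvering it through nearly vertical cables, at
constant speed and altitude and over the speed range of
Corollary~\ref{cor:minimum}, takes four. The fourth cable lets the
tensions balance the yaw moment, which leaves the headings enough
freedom to keep the formation together.

The cable length and the slowness bound come from compactness arguments
and are not design values. Conditions (A2) and (A3) are not shown to be
necessary. Theorem~\ref{thm:three} makes no claim about a load at rest,
and it does not exclude every motion of a tilted triangle with strongly
inclined cables. The initial carrier states are chosen by the
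construction. Cable mass, elasticity and drag, load aerodynamics,
contact between cables and the load, aircraft attitude dynamics, and
disturbances are not modeled. Cable drag is the most pressing of these,
since the construction relies on long cables.

\end{document}
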